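# A Data-Rate Theorem for Offloading the Control of Large Linear Plants from Memory-Limited Devices

Claude

*Autonomous unpublished manuscript*

**Abstract**—A data-rate theorem is established for the uplink-downlink loop used in joint design of communication and control (JDCC). A device measures and actuates all $d$ state coordinates of a linear plant. It knows the state matrix only up to a unitary change of basis, whereas a base station knows it exactly. The matrices are assumed to have bounded norms and converging trace moments as $d\to\infty$, and the two nodes have shared randomness and unlimited computing power. A critical capacity $C^\star$ is identified such that: (1) if both Gaussian links carry more than $C^\star$ per coordinate, $O(d)$ bits of device memory keep the variance per coordinate bounded; and (2) if either link carries less, every scheme needs order $d^2$ bits, except on an exponentially small fraction of bases. The threshold is then evaluated by potential theory. It is the classical unstable-eigenvalue formula with the unit disc replaced by the best set of logarithmic capacity one. Finally, for subquadratic memory, the exact stabilization outage probability under quasi-static Rayleigh fading is derived, together with the supremum rate of a coexisting user with an orthogonal channel.

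**Index Terms**—Data-rate theorem, joint design of communication and control (JDCC), logarithmic capacity, memory lower bound, outage probability.

## I. Introduction

Robots and industrial machines can be made simpler by moving their controllers into the wireless network. In the JDCC architecture of Gan, Ouyang, and Liu [1], a controllable device (CD) reports its state to a base station (BS), and the BS returns a command while also serving a communication user (CU). Any trade-off between the two services depends on how much capacity the loop needs in order to be stable.

In this architecture the sensor and the actuator belong to the same device. A CD that held the plant model could stabilize itself without either link. The loop is therefore needed only when the CD lacks something, and a fundamental limit must say what that is. This paper considers a CD that cannot store the model. A plant with $d$ states has $d^2$ coefficients, and the CD has $o(d^2)$ bits.

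### A. Prior Works

Related results fall into three groups.

*1) JDCC Works:* In [1], a scalar plant with pole $a$ is controlled by describing the state and the command afresh in each interval. With $\log S_\alpha$ and $\log\Gamma_\alpha$ denoting the link capacities per interval, this scheme is stable when $S_\alpha>|a|^2$ and

$$(S_\alpha-|a|^2)(\Gamma_\alpha-|a|^2)>|a|^2(|a|^2-1).\tag{1}$$

Vector plants with linear transceivers are treated in [2]. Both works analyze specified schemes and give no converse over all schemes.

*2) Data-Rate Theorems:* When the sensor is separated from the actuator, the critical rate is the sum of the logarithms of the unstable eigenvalue magnitudes [3], [4]. This principle has been developed for Gaussian channels and networks [5], [6], for rate-cost trade-offs [7], [8], and for uncertain parameters [9]. Those converses restrict what the actuator learns about the state, so they do not apply to a CD that sees the state exactly. In [10] the plant does see its own state and needs few bits, but it maintains an estimate of the dynamics.

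*3) Memory and Matrix-Iteration Works:* Information limits on controller memory are studied in [11], and memory lower bounds for convex optimization in [12]. Logarithmic capacity governs the convergence of polynomial matrix iterations [13]. Extremal problems over measures dominated by an eigenvalue distribution appear in the analysis of conjugate gradients [14]. Chewi *et al.* [15] reduce adaptive matrix-vector algorithms on rotationally invariant inputs to block Krylov methods, and Lemma 2 below adapts their idea. Our scheme uses periodic feedback, a classical tool of robust control [16], and random binning [17].

### B. Motivations and Contributions

These works leave two questions open: *how much capacity does each link need when the device can also act on its own*, and *how much device memory can replace that capacity*? We answer both for large plants under the assumptions of Section II.

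- We prove a sharp threshold $C^\star$ for the weaker link. Above it, linear memory suffices. Below it, quadratic memory is necessary and sufficient. The converse allows nonlinear control, online learning, plant-specific initial memory, interactive coding, and the use of the plant itself as storage.
- We express $C^\star$ through the limiting spectrum, for normal and non-normal matrices. It can be strictly smaller than the classical rate. For a plant that amplifies every direction by $|a|$ and has uniformly spread eigenvalue phases, the threshold is $\min\{S_\alpha,\Gamma_\alpha\}=|a|^2$, in place of (1).
- We deduce the exact stabilization outage probability and, for orthogonal channels, the supremum CU rate over all schemes with subquadratic memory.

### C. Organization and Notations

Section II gives the model, and Section III characterizes the threshold. Section IV treats the CU rate and outage. Section V evaluates examples, and Section VI concludes. The longer proofs are in the appendices.

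*Notation:* Logarithms are natural, and $\log^+x=\max\{\log x,0\}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\sigma_i(\cdot)$ denotes a singular value. A standard Gaussian vector has law $\mathcal{CN}(\mathbf 0,\mathbf I)$. Relative entropy is written $D(\cdot\|\cdot)$.

## II. System Model and Performance Metrics

### A. Plant Model

The state $\mathbf x_n\in\mathbb C^d$ evolves from $\mathbf x_0=\mathbf 0$ according to

$$\mathbf x_{n+1}=\mathbf A\mathbf x_n+\mathbf u_n+\mathbf w_n,\qquad \mathbf A=\mathbf Q\mathbf T_d\mathbf Q^H,\tag{2}$$

where the $\mathbf w_n$ are independent standard Gaussian vectors. Both nodes know $\mathbf T_d$. The unitary matrix $\mathbf Q$ is constant in time and is known to the BS.

**Assumption 1.** The norms $\|\mathbf T_d\|$ are bounded, and the normalized trace of every word in $\mathbf T_d,\mathbf T_d^H$ converges as $d\to\infty$.

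The limiting traces define an operator $T$ in a tracial von Neumann algebra. Let $\mu$ be its Brown measure [18]. For normal matrices, Assumption 1 says that the eigenvalues stay bounded and that their empirical distribution converges, and $\mu$ is simply the limit.

### B. Transmission Protocol

Each control interval contains $L_{\rm up}=\lfloor\alpha_{\rm up}d\rfloor$ uplink and $L_{\rm dn}=\lfloor\alpha_{\rm dn}d\rfloor$ downlink channel uses, interleaved in any fixed order. Each use has the form $y=s+z$, with independent noise $z\sim\mathcal{CN}(0,1)$. The long-run average of $\mathbb E|s|^2$ is limited to $\gamma_{\rm up}$ or $\gamma_{\rm dn}$, respectively. The capacities per coordinate and interval are

$$C_{\rm up}=\alpha_{\rm up}\log(1+\gamma_{\rm up}),\qquad C_{\rm dn}=\alpha_{\rm dn}\log(1+\gamma_{\rm dn}).$$

These correspond to $\log S_\alpha$ and $\log\Gamma_\alpha$ in [1].

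A *scheme* consists of arbitrary measurable, time-varying rules with the following inputs. Both nodes have a shared random variable $\Omega$, independent of $\mathbf Q$ and of all noises.

*1) BS Operation:* Each downlink symbol depends on $\mathbf Q$, $\Omega$, private randomness (including any CU data), and all earlier uplink outputs.

*2) CD Operation:* The CD enters interval $n$ with a finite binary string $\xi_n$ and observes $\mathbf x_n$ exactly. Its uplink symbols depend on $(\Omega,\xi_n,\mathbf x_n)$ and on the downlink outputs received so far in that interval. At the end of the interval it uses the same information to choose $\mathbf u_n$ and $\xi_{n+1}$. The initial string $\xi_0$ may be any function of $(\mathbf Q,\Omega)$.

Thus only information carried between intervals counts as memory. Computation and tables that do not depend on $\mathbf Q$ are free.

### C. Performance Metrics

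A scheme *$(m,V)$-stabilizes* $\mathbf Q$ if, for that $\mathbf Q$, it meets both power constraints and

$$\limsup_{N\to\infty}\frac1N\sum_{n=1}^N\mathbb E\,\mathrm{length}(\xi_n)\le m,\qquad \limsup_{N\to\infty}\frac1{Nd}\sum_{n=1}^N\mathbb E\|\mathbf x_n\|^2\le V.$$

We require the variance per coordinate $V$ to stay bounded as $d$ grows.

## III. Stability Threshold Characterization

### A. Data-Rate Theorem

Without knowing $\mathbf Q$, the CD can apply scalar gains $\mathbf u=-\zeta_i\mathbf x$ for $i=1,\dots,k$. The transition matrix over these $k$ intervals is then $p(\mathbf A)$, where $p(\lambda)=\prod_i(\lambda-\zeta_i)$. For any polynomial $p$, define the remaining expansion by

$$\Phi_d(p)=\frac1d\sum_{i=1}^d\log^+\sigma_i^2\big(p(\mathbf T_d)\big),\qquad \Phi(p)=\lim_{d\to\infty}\Phi_d(p).$$

The limit exists by Assumption 1. The *critical capacity* is

$$C^\star=\inf_{p\ \text{monic},\ \deg p\ge1}\frac{\Phi(p)}{\deg p}.\tag{3}$$

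**Theorem 1 (Data-Rate Theorem).** Let Assumption 1 hold, and put $C=\min\{C_{\rm up},C_{\rm dn}\}$. The constants below do not depend on $d$.

(a) If $C>C^\star$, there are $\kappa,V<\infty$ such that, for all large $d$, one scheme $(\kappa d,V)$-stabilizes every $\mathbf Q$.

(b) If $C<C^\star$, then for every $V<\infty$ there is $c>0$ with the following property. For all large $d$ and every scheme, the set of $\mathbf Q$ that are $(cd^2,V)$-stabilized has Haar probability at most $e^{-cd^2}$.

(c) For some $\kappa<\infty$, a scheme that uses neither link $(\kappa d^2,4/3)$-stabilizes every $\mathbf Q$.

*Proof:* Parts (a) and (b) are proved in Appendices A and B. For (c), an operator-norm ball of fixed radius has a $\frac12$-net with $e^{O(d^2)}$ points. The CD stores the index of a net point $\hat{\mathbf A}$ with $\|\mathbf A-\hat{\mathbf A}\|\le\frac12$ and applies $-\hat{\mathbf A}\mathbf x_n$. Then $\mathbb E\|\mathbf x_{n+1}\|^2\le\frac14\mathbb E\|\mathbf x_n\|^2+d$. ∎

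**Remark 1.** One link cannot compensate for the other. The downlink converse in Appendix B places no restriction on the uplink. The uplink converse remains valid when the downlink carries $o(d^2)$ nats per interval.

### B. Analytical Expressions for the Threshold

For a compact set $K\subset\mathbb C$ of positive logarithmic capacity $\operatorname{cap}K$, let $g_K$ be the Green function of the unbounded component of $\mathbb C\setminus K$, with pole at infinity and extended by zero. The unit disc has $g_K(\lambda)=\log^+|\lambda|$. It corresponds to the classical rate

$$C_0=\int\log^+|\lambda|^2\,d\mu(\lambda).$$

**Theorem 2 (Spectral Formulas).** Under Assumption 1,

$$C^\star=\inf_{p\ \text{monic},\ \deg p\ge1}\frac1{\deg p}\int\log^+|p(\lambda)|^2\,d\mu(\lambda)\tag{4}$$

$$=\inf_{\operatorname{cap}K=1}\ 2\int g_K\,d\mu\tag{5}$$

$$=\max_{0\le\mu'\le\mu}\ \inf_{z\in\mathbb C}\int\log|z-\lambda|^2\,d\mu'(\lambda),\tag{6}$$

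where the maximum is over measures dominated by $\mu$.

*Proof:* See Appendix C. ∎

Every set in (5) gives an upper bound and every measure in (6) gives a lower bound. Matching them yields closed forms.

**Corollary 1.**

1. We have $C^\star\le C_0$, with equality when $\mu$ is invariant under rotations about the origin. Translating $\mu$ does not change $C^\star$.
2. If $\mu$ is supported on a compact set $K$, then $C^\star\le2\log^+\operatorname{cap}K$. Equality holds when $\mu$ is the equilibrium measure of $K$.
3. For the semicircle law $\mu_a$ on $[-2a,2a]$ with $a\ge1$, we have $C^\star=\log a^2-1+a^{-2}$.

*Proof:* 1) Take $p(\lambda)=\lambda$ in (4), which is translation invariant. For rotation-invariant $\mu$, let $\mu'$ be its restriction to $|\lambda|>1$. The integral in (6) is then $\int\log\max\{|z|,|\lambda|\}^2d\mu'\ge C_0$.

2) There are monic $p_k$ of degree $k$ with $(\max_K|p_k|)^{1/k}\to\operatorname{cap}K$ [19, Sec. 5.5], which gives the upper bound. The equilibrium measure satisfies $\int\log|z-\lambda|\,d\mu\ge\log\operatorname{cap}K$ for all $z$, by Frostman's theorem [19, Sec. 3.3]. Apply (6) with $\mu'=\mu$ or $\mu'=0$.

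3) The classical potential $\int\log|x-\lambda|^2d\mu_a$ equals $\log a^2-1+x^2/(2a^2)$ on $[-2a,2a]$, and is at most this expression elsewhere on $\mathbb R$. The measure $\mu'=\mu_a-a^{-2}\mu_1$ satisfies $0\le\mu'\le\mu_a$. Its potential is at least $h=\log a^2-1+a^{-2}$ on $[-2a,2a]$, with equality on $K=[-2,2]$. Projecting $z$ onto $[-2a,2a]$ cannot increase the potential, so $C^\star\ge h$.

The set $K$ has capacity one. If $\omega$ is its equilibrium measure, then $g_K(\lambda)=\int\log|z-\lambda|\,d\omega(z)$. Since $\mu'=\mu_a$ outside $K$, Fubini's theorem gives $2\int g_K\,d\mu_a=2\int g_K\,d\mu'=h$. ∎

**Remark 2.** For $\mathbf A=a\mathbf I$ the threshold is zero, because the CD can cancel the state itself. The same holds for any limiting spectrum in $[1,5]$, an interval of capacity one with no stable point. In contrast, $a$ times a unitary matrix with uniformly spread eigenvalues has $C^\star=\log^+|a|^2$.

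## IV. Communication Rate and Outage Analysis

Call the loop *stabilizable* if a sequence of schemes with $m=o(d^2)$ and bounded $V$ stabilizes every $\mathbf Q$ for all large $d$. The critical signal-to-noise ratios (SNRs) are

$$\gamma^\star_{\rm up}=e^{C^\star/\alpha_{\rm up}}-1,\qquad\gamma^\star_{\rm dn}=e^{C^\star/\alpha_{\rm dn}}-1.$$

### A. Communication Rate Under Stability

Let the BS transmit $\mathbf s\in\mathbb C^M$ with average power $P_{\rm dn}$. The CD and the CU receive $\mathbf h_D^H\mathbf s$ and $\mathbf h_U^H\mathbf s$ in independent unit-variance Gaussian noise, where both channel vectors are nonzero.

A rate $R$ is *supportable* if the stabilizing schemes can also deliver a fresh uniform packet of $RL_{\rm dn}$ nats to the CU in every interval. The packet error probability must vanish as $d\to\infty$, uniformly in time and in $\mathbf Q$.

**Corollary 2.** Suppose $\gamma_{\rm up}>\gamma_{\rm up}^\star$.

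1. If two beamformers give the CD a signal-to-interference-plus-noise ratio (SINR) above $\gamma_{\rm dn}^\star$ and give the CU an SINR $\Gamma_U$, then every $R<\log(1+\Gamma_U)$ is supportable.
2. If $\mathbf h_D^H\mathbf h_U=0$ and $P_{\rm dn}\|\mathbf h_D\|^2>\gamma^\star_{\rm dn}$, the supremum of the supportable rates over all schemes is

$$R^\star=\log\!\Big(1+\|\mathbf h_U\|^2\big(P_{\rm dn}-\gamma_{\rm dn}^\star/\|\mathbf h_D\|^2\big)\Big).$$

*Proof:* Appendix A needs only a reliable digital downlink of rate above $C^\star$. Independent Gaussian codebooks, drawn from $\Omega$ in each interval, therefore prove part 1. Maximum-ratio beams then approach $R^\star$ in part 2.

Conversely, Fano's inequality requires received power at least $e^R-1-o(1)$ at the CU. Orthogonality gives

$$\frac{|\mathbf h_D^H\mathbf s|^2}{\|\mathbf h_D\|^2}+\frac{|\mathbf h_U^H\mathbf s|^2}{\|\mathbf h_U\|^2}\le\|\mathbf s\|^2 .$$

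If $R>R^\star$, the received power at the CD is thus below $\gamma^\star_{\rm dn}$ by a fixed margin. This is impossible when $C^\star=0$, and it contradicts Theorem 1(b) when $C^\star>0$. ∎

### B. Control-Only Outage Probability

As in [1], let a reciprocal, quasi-static Rayleigh channel give $\gamma_{\rm up}=\bar\gamma_{\rm up}G$ and $\gamma_{\rm dn}=\bar\gamma_{\rm dn}G$, where $G\sim\mathrm{Gamma}(M,1)$. Both nodes know the channel, and the power constraints hold for each realization.

**Corollary 3.** The probability that the loop is not stabilizable is

$$P_{\rm out}=1-e^{-\eta^\star}\sum_{i=0}^{M-1}\frac{(\eta^\star)^i}{i!},\qquad \eta^\star=\max\Big\{\frac{\gamma_{\rm up}^\star}{\bar\gamma_{\rm up}},\frac{\gamma_{\rm dn}^\star}{\bar\gamma_{\rm dn}}\Big\}.$$

*Proof:* By Theorem 1, the loop is stabilizable for $G>\eta^\star$ and is not for $G<\eta^\star$. Equality has probability zero. ∎

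## V. Numerical Results

The table evaluates Corollary 1 with the parameters of [1], namely $|a|^2=2.88$, $\alpha_{\rm up}=1$, and $\alpha_{\rm dn}=2$. Capacities are in nats and SNRs are on a linear scale.

| Limiting spectrum | $C_0$ | $C^\star$ | $\gamma^\star_{\rm up}$ | $\gamma^\star_{\rm dn}$ |
|---|---|---|---|---|
| Point mass at $a$ | 1.058 | 0 | 0 | 0 |
| Uniform on the circle of radius $\lvert a\rvert$, center 0 | 1.058 | 1.058 | 1.880 | 0.697 |
| Uniform on the same circle, center 3 | 2.197 | 1.058 | 1.880 | 0.697 |
| Uniform on the disc of radius $\lvert a\rvert$, center 0 | 0.405 | 0.405 | 0.499 | 0.224 |

The second row is the vector counterpart of the plant in [1]. At $\gamma_{\rm up}=2$, condition (1) requires $\gamma_{\rm dn}>5.93$, whereas Theorem 1 requires only $\gamma_{\rm dn}>0.697$. The difference is 9.3 dB, and it grows without bound as $\gamma_{\rm up}$ decreases to $1.88$. This comparison concerns stability alone, since the variance of our scheme can be very large near the threshold.

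## VI. Conclusion

The critical capacity of an uplink-downlink control loop was determined for large, fully observed and fully actuated plants whose basis the device cannot store. The two links have the same threshold, which is given by an extremal problem of potential theory. Crossing it changes the memory requirement from at most linear to quadratic. The case $C=C^\star$, the optimal variance above the threshold, and the exact CU rate for non-orthogonal channels are not settled here.

## APPENDIX A: PROOF OF THEOREM 1(a)

*Step 1: Frames and local feedback.* Horn's inequality for products of singular values gives $\Phi(p^j)\le j\Phi(p)$. Taking a high power of a nearly optimal polynomial in (3), we obtain $p(\lambda)=\prod_{i=1}^k(\lambda-\zeta_i)$ with

$$\phi\triangleq\Phi(p)+6<kC .$$

Let $d$ be large enough that $\Phi_d(p)\le\Phi(p)+\frac12$. Group the intervals into frames of length $k$. With a separate Gaussian channel code in each interval, each link conveys one of $\lceil e^{d\phi}\rceil$ indices per frame. The maximal error probability vanishes as $d\to\infty$.

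Put $\mathbf F=p(\mathbf A)$, and choose

$$\Lambda=\prod_{i=1}^k\Big(1+\sup_d\|\mathbf T_d\|+|\zeta_i|\Big),\qquad 19\Lambda^32^{-J}\le\tfrac14,\qquad t_0=2^{J+1}k\Lambda ,$$

where $J$ is an integer. An *epoch* consists of $J$ frames. At its start, in state $\mathbf x$, the CD stores the least power of two $t\ge\max\{\|\mathbf x\|,t_0\sqrt d\}$. The BS does not need $t$.

In the $i$th interval of each frame, the CD applies $-\zeta_i$ times the current state. In the last interval of frame $j$ it adds $t\mathbf c_j$, where $\mathbf c_j$ is the codeword indicated by the downlink. If $\mathbf X_j$ is the state at the start of frame $j$ divided by $t$, then

$$\mathbf X_{j+1}=\mathbf F\mathbf X_j+\mathbf c_j+\mathbf W_j,\qquad\|\mathbf X_0\|\le1,\qquad 0\le j<J .$$

With probability tending to one, all noise vectors in the epoch have norm at most $2\sqrt d$. In that case $\|\mathbf W_j\|\le2^{-J}$.

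Set $\delta_j=2^{-j}$ and $\rho_j=16\Lambda^3\delta_j$. In Steps 2 and 3 we assume this noise bound and that no earlier operation in the epoch has failed. After a failure the BS uses arbitrary default values.

*Step 2: Uplink.* Put $\hat{\mathbf X}_0=\tilde{\mathbf X}_0=\mathbf 0$. For $j\ge1$, the CD rounds $\mathbf X_j$ to a nearest point $\hat{\mathbf X}_j$ of a fixed maximal $\delta_j$-separated subset of $\mathbb C^d$. During frame $j$ it sends the index of this point under a fresh random binning into $\lceil e^{d\phi}\rceil$ bins, drawn from $\Omega$.

At the start of that frame the BS knows the prediction

$$\tilde{\mathbf X}_j=\mathbf F\hat{\mathbf X}_{j-1}+\mathbf c_{j-1}.$$

Let $\mathbb B$ be the unit ball. Let $\mathcal E$ be the ellipsoid whose axes are the left singular vectors of $\mathbf F$ and whose semi-axes are $\max\{1,\sigma_i(\mathbf F)\}$. It contains $\mathbb B$ and $\mathbf F\mathbb B$, and lies in $\Lambda\mathbb B$. Since $\|\mathbf X_{j-1}-\hat{\mathbf X}_{j-1}\|\le2\delta_j$,

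$$\mathbf X_j-\tilde{\mathbf X}_j\in3\delta_j\mathcal E,\qquad \hat{\mathbf X}_j-\tilde{\mathbf X}_j\in4\delta_j\mathcal E.\tag{7}$$

These inclusions also hold for $j=0$.

The open balls of radius $\delta_j/2$ about the candidate points are disjoint and lie in a translate of $4.5\delta_j\mathcal E$. Hence there are at most $9^{2d}e^{d\Phi_d(p)}$ candidates. Because $2\log9+\frac12<6$, the bin index identifies $\hat{\mathbf X}_j$ by the end of the frame with probability tending to one.

*Step 3: Downlink.* We maintain the invariant

$$\|\tilde{\mathbf X}_j\|\le\rho_j,\qquad\|\mathbf F\tilde{\mathbf X}_j\|\le\rho_j,$$

which holds at $j=0$. For frame $j$, draw from $\Omega$ a codebook of $\lceil e^{d\phi}\rceil$ independent uniform points in $2\rho_j\mathbb B$. At the start of the frame, the BS looks for a codeword $\mathbf c_j$ such that $\mathbf e=\mathbf F\tilde{\mathbf X}_j+\mathbf c_j$ satisfies

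$$\|\mathbf e\|\le\rho_j/4,\qquad\|\mathbf F\mathbf e\|\le\rho_j/4 .$$

The admissible points include an ellipsoid inside $2\rho_j\mathbb B$ with semi-axes $(\rho_j/4)/\max\{1,\sigma_i(\mathbf F)\}$. Each codeword is therefore admissible with probability at least $8^{-2d}e^{-d\Phi_d(p)}$. So an admissible codeword exists with probability tending to one, and the BS sends its index.

Now $\tilde{\mathbf X}_{j+1}=\mathbf e+\mathbf F(\hat{\mathbf X}_j-\tilde{\mathbf X}_j)$. By (7), both norms in the invariant at time $j+1$ are at most $\rho_j/4+4\Lambda^3\delta_j=\rho_{j+1}$.

*Step 4: Variance and memory.* If nothing fails, then

$$\|\mathbf X_J\|\le\rho_J+3\Lambda\delta_J\le\tfrac14 .$$

The failure probability tends to zero uniformly in $\mathbf Q$ and $\mathbf x$.

Even after a failure, $\|\mathbf c_j\|\le2\rho_0$. Hence, given $\mathbf x$, every state in the epoch has fourth moment $O(t^4)$, uniformly in $d$. By the Cauchy–Schwarz inequality, failures contribute $o(t^2)$ to the second moment. For large $d$, the final state $\mathbf x'$ thus satisfies

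$$\mathbb E\big[\|\mathbf x'\|^2\mid\mathbf x\big]\le t^2/8\le\tfrac12\big(\|\mathbf x\|^2+t_0^2d\big).$$

Consequently $\mathbb E\|\mathbf x\|^2\le t_0^2d$ at the start of every epoch, and $\sup_n\mathbb E\|\mathbf x_n\|^2=O(d)$.

The CD stores two indices of $O(d)$ bits and the exponent of $t$, whose expected length is $O(\log d)$. ∎

## APPENDIX B: PROOF OF THEOREM 1(b)

Here $C^\star>0$. We first show that a CD with no prior information about $\mathbf Q$ keeps the state small only with exponentially small probability. We then bound how much its memory and each link can raise this probability.

Fix an integer $k\ge1$ and a number $v\ge1$, to be chosen at the end. Write $\mathbf T=\mathbf T_d$ and

$$\beta=d\,(kC^\star-\log v-6).$$

### A. A Small-Ball Bound

Let $\mathbf g_0,\dots,\mathbf g_{2k+1}$ be independent standard Gaussian vectors. For a tuple $q=(q_0,\dots,q_{2k+1})$ of polynomials of degree at most $k$, put

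$$\mathbf y_q=\sum_lq_l(\mathbf T)\mathbf g_l .$$

Call $q$ *monic* if $q_0$ is monic of degree $k$.

**Lemma 1.** There is $\epsilon\in(0,\frac12]$ such that, for all large $d$ and every subspace $\mathcal L$ with $\dim\mathcal L\le\epsilon d$,

$$\Pr\big(\operatorname{dist}(\mathbf y_q,\mathcal L)^2\le vd\ \text{ for some monic }q\big)\le e^{-\beta}.$$

*Proof:* Let $\|\cdot\|_2$ be the Euclidean norm of the coefficients. On polynomials of degree at most $k$, the quadratic form $\lim_d\frac1d\|p(\mathbf T_d)\|_F^2$ is positive definite. Indeed, a nonzero null vector would be nonconstant. After scaling it to be monic, we would have $\Phi(p)=0$, contrary to $C^\star>0$.

Hence there are $\kappa_1,\kappa_2>0$ such that, for large $d$,

$$\tfrac1d\|p(\mathbf T)\|_F^2\ge2\kappa_1\|p\|_2^2,\qquad\|p(\mathbf T)\|^2\le\kappa_2\|p\|_2^2 .$$

At least a fraction $\kappa_1/\kappa_2$ of the squared singular values are then at least $\kappa_1\|p\|_2^2$. So $\Phi(p)\to\infty$ as $\|p\|_2\to\infty$.

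We can therefore choose $B$ so that every $q$ in the compact set

$$\mathcal Q=\{q\text{ monic}:\|q\|_2\le B\}\cup\{q:\|q\|_2=B\}$$

satisfies $\max_l\Phi(q_l)\ge kC^\star$. On the first part of $\mathcal Q$ this follows from (3). If the event in the lemma occurs, then $\operatorname{dist}(\mathbf y_q,\mathcal L)^2\le vd$ for some $q\in\mathcal Q$, because scaling a tuple down cannot increase the distance.

Choose $\kappa_3$ so that $\sum_l\|\mathbf g_l\|^2\le\kappa_3d$ except with probability $e^{-kC^\star d}$. When this bound holds,

$$\|\mathbf y_q-\mathbf y_{q'}\|\le\sqrt{\kappa_2\kappa_3d}\,\|q-q'\|_2 .$$

Take a finite $(\kappa_2\kappa_3)^{-1/2}$-net inside $\mathcal Q$, independent of $d$. Some net point $q$ must then satisfy $\|\mathbf\Pi\mathbf y_q\|^2\le4vd$, where $\mathbf\Pi$ projects onto $\mathcal L^\perp$.

For fixed $q$, the vector $\mathbf y_q$ is Gaussian with covariance $\mathbf\Sigma=\sum_lq_l(\mathbf T)q_l(\mathbf T)^H$, and $\|\mathbf\Sigma\|\le\kappa_2B^2$. Markov's inequality gives

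$$\Pr(\|\mathbf\Pi\mathbf y_q\|^2\le4vd)\le e^{4d}\,\mathbb E\,e^{-\|\mathbf\Pi\mathbf y_q\|^2/v}=\frac{e^{4d}}{\det(\mathbf I+\mathbf\Pi\mathbf\Sigma\mathbf\Pi/v)} .$$

By eigenvalue interlacing and $\log(1+x/v)\ge\log^+x-\log v$, the logarithm of this determinant is at least

$$d\Big(\max_l\Phi_d(q_l)-\log v-\epsilon\log(1+\kappa_2B^2)\Big).$$

Choose $\epsilon$ so that $\epsilon\log(1+\kappa_2B^2)\le\frac12$. For large $d$, every net point has $\max_l\Phi_d(q_l)\ge kC^\star-\frac12$, and so contributes probability at most $e^{-\beta-d}$. A union bound over the net and the exceptional event proves the lemma. ∎

### B. Control Without Side Information

Consider the following *blind experiment*. The matrix $\mathbf Q$ is Haar distributed. A random variable $\Theta$ and the plant noises are independent of $\mathbf Q$ and of each other.

There are $r$ successive trials, each consisting of $k+1$ steps of (2) with fresh noise. A trial starts either at a vector $\mathbf x^\circ$ determined by $\Theta$ or at the final state of the preceding trial. Every input is a function of $\Theta$ and the states observed so far. A trial *succeeds* if its final state satisfies $\|\mathbf x\|^2\le vd$. Let $Z$ be the number of successes.

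**Lemma 2.** There is $c_0>0$, depending only on $k$, $v$, and $(\mathbf T_d)$, such that $\mathbb E\,e^{\beta Z}\le2^r$ for all large $d$ and all $r\le c_0d$.

*Proof:* Use the coordinates $\mathbf z=\mathbf Q^H\mathbf x$. The rotated noises $\tilde{\mathbf w}=\mathbf Q^H\mathbf w$ are independent standard Gaussian vectors, independent of $(\mathbf Q,\Theta)$.

First reveal $\Theta$ and $\mathbf Q^H\mathbf x^\circ$. At each step, reveal $\mathbf Q^H\mathbf u$, then $\tilde{\mathbf w}$, and then the next state $\mathbf Q\mathbf z^+$, where

$$\mathbf z^+=\mathbf T\mathbf z+\mathbf Q^H\mathbf u+\tilde{\mathbf w}.$$

Let $\mathcal F$ be the span of the vectors $\mathbf z$ and $\mathbf Q^H\mathbf u$ whose images under $\mathbf Q$ have been revealed. Each application of $\mathbf Q$ or $\mathbf Q^H$ is to a vector that is already known. By Haar invariance and induction, $\mathbf Q$ is conditionally a uniform isometry from $\mathcal F^\perp$ onto $(\mathbf Q\mathcal F)^\perp$.

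It follows that $\mathbf Q^H\mathbf u$ is a known element of $\mathcal F$ plus a known multiple of a uniform unit vector in $\mathcal F^\perp$. Give that unit vector an independent random length and add an independent Gaussian component in $\mathcal F$. This produces a standard Gaussian vector $\mathbf g$, independent of the past, such that

$$\mathbf Q^H\mathbf u\in\mathcal F+\mathbb C\mathbf g .$$

If the multiple is zero, draw $\mathbf g$ independently. Revealing $\mathbf g$ gives no further information about $\mathbf Q$.

Now condition on everything before one trial. Denote the rotated noise in its step $j$ by $\mathbf g_{2j}$ and the auxiliary vector by $\mathbf g_{2j+1}$, for $0\le j\le k$. These are independent standard Gaussian vectors. Let $\mathcal F_j$ be the revealed span after $j$ steps, so that $\mathbf z_0\in\mathcal F_0$. Define

$$\mathcal K_j=\sum_{i=0}^{j}\mathbf T^i\mathcal F_0+\operatorname{span}\{\mathbf T^i\mathbf g_l:\ l\ge1,\ 0\le i\le j-1\}+\operatorname{span}\{\mathbf T^i\mathbf g_0:\ 0\le i\le j-2\}.$$

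We have $\mathcal K_j+\mathbf T\mathcal K_j\subset\mathcal K_{j+1}$ and $\mathcal F_{j+1}\subset\mathcal F_j+\mathbb C\mathbf g_{2j+1}+\mathbb C\mathbf z_{j+1}$. Induction therefore gives

$$\mathbf z_j\in\mathbf T^{j-1}\mathbf g_0+\mathcal K_j,\qquad\mathcal F_j\subset\mathcal K_{j+1},\qquad 1\le j\le k+1 .$$

In particular, $\mathbf z_{k+1}\in\mathbf y_q+\mathcal L$ for some monic $q$, where $\mathcal L=\sum_{i=0}^{k+1}\mathbf T^i\mathcal F_0$. This subspace is fixed by the conditioning, and

$$\dim\mathcal L\le(k+2)\big(2r(k+1)+1\big)\le\epsilon d$$

when $c_0$ is small and $d$ is large. By Lemma 1, the conditional success probability is at most $e^{-\beta}$. Each trial thus multiplies $\mathbb E\,e^{\beta Z}$ by at most two. ∎

Let $\mathsf R$ be the law of a blind experiment, and let $\mathsf P$ be any other law of the same variables. The Donsker–Varadhan inequality and Lemma 2 give

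$$\beta\,\mathbb E_{\mathsf P}Z\le D(\mathsf P\|\mathsf R)+r\log2.\tag{8}$$

### C. Comparison with the True Loop

Suppose that a scheme $(m,V)$-stabilizes a set of Haar probability $\pi_0>0$. Fix $\eta\in(0,\frac12)$, and put

$$v=(V+1)/\eta,\qquad r=\lfloor c_0d\rfloor .$$

Let $C'_{\rm up}$ and $C'_{\rm dn}$ be the capacities with each SNR increased by $\eta$. We take $k$ large enough that $\beta>0$.

By Fatou's lemma, for all large $N$ there is a set of Haar probability at least $\pi_0/2$ on which the averages over intervals $1,\dots,N$ of the two powers, the memory length, and the variance exceed their limits by at most $\eta/2$. Draw $\mathbf Q$ from Haar measure conditioned on this set. Independently, draw $\tau$ uniformly from $\{1,\dots,N-r(k+1)\}$.

For large $N$, at each time $\tau+j$ with $0\le j\le r(k+1)$:

- the expected powers per channel use are at most $\gamma_{\rm up}+\eta$ and $\gamma_{\rm dn}+\eta$;
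- the expected memory length is at most $m+1$;
- $\mathbb E\|\mathbf x_{\tau+j}\|^2\le(V+1)d$, so that $\|\mathbf x_{\tau+j}\|^2\le vd$ with probability at least $1-\eta$.

Consider a window of $\ell\le r(k+1)$ intervals starting at $\tau$. Let $W$ collect its plant noises, and let $Y^{\rm dn}$ collect its downlink outputs. Put

$$\Theta=(\Omega,\tau,\xi_\tau,\mathbf x_\tau,Y^{\rm dn}).$$

Within the window, the inputs of the CD are functions of $\Theta$ and the states so far. The entire trajectory is a function of $(\mathbf Q,\Theta,W)$.

Define a reference law $\mathsf R$ under which $\mathbf Q$, $W$, and the components of $\Theta$ are independent, with the following marginals:

- $\mathbf Q$ is Haar distributed;
- $\Omega$, $\tau$, and $W$ have their true laws;
- each string $\xi_\tau$ of length $i$ has probability $2^{-2i-1}$;
- $\mathbf x_\tau$ is standard Gaussian;
- the downlink outputs are i.i.d. $\mathcal{CN}(0,1+\gamma_{\rm dn}+\eta)$.

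Apply the chain rule for relative entropy in the order $\mathbf Q$, $(\Omega,\tau)$, $\xi_\tau$, $\mathbf x_\tau$, followed by the outputs and noises in time order. By convexity, each term is bounded by its value under conditioning on the whole past. The contributions are as follows.

- The matrix $\mathbf Q$ contributes at most $\log(2/\pi_0)$.
- The string $\xi_\tau$ contributes at most $2m+3$.
- Given the past, $\mathbf x_\tau$ has law $\mathcal{CN}(\bar{\mathbf x},\mathbf I)$ and contributes at most $\mathbb E\|\bar{\mathbf x}\|^2\le(V+1)d$.
- A downlink output with input $s$ contributes at most $\log(1+\gamma_{\rm dn}+\eta)+\frac{1+\mathbb E|s|^2}{1+\gamma_{\rm dn}+\eta}-1$. These terms sum to at most $dC'_{\rm dn}$ per interval.
- The variables $\Omega$, $\tau$, and $W$ contribute zero.

Therefore

$$D(\mathsf P_{\mathbf Q\Theta W}\|\mathsf R_{\mathbf Q\Theta W})\le\Delta+\ell dC'_{\rm dn},\qquad \Delta=\log(2/\pi_0)+2m+3+(V+1)d.\tag{9}$$

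*1) Downlink Bound:* Take $\ell=r(k+1)$ and divide the window into $r$ consecutive trials. Under $\mathsf R$ these form a blind experiment. Under the true law, $\mathbb EZ\ge(1-\eta)r$. Equations (8) and (9) give

$$(1-\eta)r\beta\le\Delta+r(k+1)dC'_{\rm dn}+r\log2.\tag{10}$$

*2) Uplink Bound:* Take $\ell=k+1$. Given $(\mathbf Q,\Theta)$, draw $W^1,\dots,W^r$ independently from the true conditional law of $W$. For each copy, run the plant and the CD from $(\mathbf x_\tau,\xi_\tau)$, using the same $Y^{\rm dn}$. Each triple $(\mathbf Q,\Theta,W^i)$ has the true law, so again $\mathbb EZ\ge(1-\eta)r$.

Under $\mathsf R_{\mathbf Q\Theta}\otimes\mathsf P_W^{\otimes r}$, these runs form a blind experiment. The relative entropy between the two laws is

$$D(\mathsf P_{\mathbf Q\Theta}\|\mathsf R_{\mathbf Q\Theta})+r\,I(W;\mathbf Q,\Theta).$$

The first term is bounded by (9). For the second, let $\mathcal P$ consist of $\mathbf Q$, $\Omega$, $\tau$, the private randomness of the BS, all noises before interval $\tau$, and all downlink noises. Then $W$ is independent of $\mathcal P$. Moreover, $(\mathbf Q,\Theta)$ is a function of $\mathcal P$ and the uplink outputs $Y^{\rm up}$ of the window, because these determine every symbol sent by the BS.

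Each uplink input $s_i$ is a function of $\mathcal P$, $W$, and the earlier uplink outputs. The Gaussian entropy bound and concavity give

$$I(W;\mathbf Q,\Theta)\le I(W;Y^{\rm up}\mid\mathcal P)\le\sum_i\log(1+\mathbb E|s_i|^2)\le(k+1)dC'_{\rm up}.$$

Substitution into (8) yields

$$(1-\eta)r\beta\le\Delta+(k+1)dC'_{\rm dn}+r(k+1)dC'_{\rm up}+r\log2.\tag{11}$$

*3) Choice of Constants:* Since $C<C^\star$, choose $\eta$ so that

$$C'\triangleq\min\{C'_{\rm up},C'_{\rm dn}\}<(1-\eta)C^\star .$$

This fixes $v$. Next choose $k$ so that

$$(1-\eta)(kC^\star-\log v-6)\ge(k+1)C'+2 .$$

This fixes $c_0$. Whichever of (10) and (11) corresponds to the weaker link now gives

$$2rd\le\Delta+(k+1)dC'_{\rm dn}+r\log2 .$$

Hence

$$\log(1/\pi_0)+2m\ge2c_0d^2-O(d).$$

With $c=c_0/2$ and $d$ large, this rules out $m=cd^2$ together with $\pi_0>e^{-cd^2}$. ∎

## APPENDIX C: PROOF OF THEOREM 2

*Proof of (4).* For normal matrices, $\Phi(p)=\int\log^+|p|^2d\mu$ directly. In general, embed $T$ in a $\mathrm{II}_1$ factor, so that $\Phi(p)$ is the trace of $\log^+(p(T)^*p(T))$. We use two known results.

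- The Brown measure of $p(T)$ is the image of $\mu$ under $p$ [18].
- For any $X$ in a $\mathrm{II}_1$ factor, $((X^j)^*X^j)^{1/(2j)}$ converges strongly to a positive operator. Its distribution is the image of the Brown measure of $X$ under $\lambda\mapsto|\lambda|$ [20].

Together they give $\Phi(p^j)/j\to\int\log^+|p|^2d\mu$. For monic $p$, the definition (3) and Horn's inequality give

$$C^\star\le\frac{\Phi(p^j)}{j\deg p}\le\frac{\Phi(p)}{\deg p}.$$

Letting $j\to\infty$ and taking the infimum over $p$ proves (4).

*Proof of (5).* For monic $p$, the set $K=\{|p|\le1\}$ has capacity one and $g_K=(\log^+|p|)/\deg p$ [19, Sec. 5.2]. So the right side of (5) is at most $C^\star$.

Conversely, let $\operatorname{cap}K=1$, and choose monic $p_k$ of degree $k$ with $(\max_K|p_k|)^{1/k}\to1$. The Bernstein–Walsh inequality [19, Sec. 5.5] states that $|p_k|\le(\max_K|p_k|)e^{kg_K}$ on $\mathbb C$. Substitution into (4) gives $C^\star\le2\int g_K\,d\mu$.

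*Proof of (6).* If $0\le\mu'\le\mu$ and $p$ is monic with roots $\zeta_1,\dots,\zeta_k$, then

$$\frac1k\int\log^+|p|^2d\mu\ge\frac1k\sum_{i=1}^k\int\log|\zeta_i-\lambda|^2d\mu'\ge\inf_z\int\log|z-\lambda|^2d\mu' .$$

Hence no measure in (6) gives a value above $C^\star$.

To attain this value, put $\psi_N(z,\lambda)=\max\{\log|z-\lambda|^2,-N\}$. Let $\mathcal S=\{f\in L^\infty(\mu):0\le f\le1\}$, which is convex and weak-star compact. For every finitely supported probability measure $\nu$,

$$\max_{f\in\mathcal S}\iint f(\lambda)\psi_N(z,\lambda)\,d\nu(z)\,d\mu(\lambda)=\int\max\Big\{\int\psi_N\,d\nu,\,0\Big\}\,d\mu\ge C^\star .$$

The inequality follows from (4) for rational weights, and by continuity for all weights.

The double integral is affine in each of $f$ and $\nu$, and weak-star continuous in $f$. Fan's minimax theorem [21] therefore shows that

$$\mathcal S_N=\Big\{f\in\mathcal S:\ \int f\,\psi_N(z,\cdot)\,d\mu\ge C^\star\ \text{ for all }z\Big\}$$

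is nonempty. These sets are compact and decrease with $N$, so they contain a common element $f$. By monotone convergence, $d\mu'=f\,d\mu$ satisfies $\int\log|z-\lambda|^2d\mu'\ge C^\star$ for every $z$. ∎

## References

[1] X. Gan, C. Ouyang, and Y. Liu, "Modeling and analysis for joint design of communication and control," arXiv:2604.07735, 2026.

[2] H. Jiang, C. Ouyang, Y. Liu, A. Nallanathan, and R. Schober, "Joint communication and control beamforming: A closed-loop control perspective," arXiv:2608.26352, 2026.

[3] S. Tatikonda and S. Mitter, "Control under communication constraints," *IEEE Trans. Autom. Control*, vol. 49, no. 7, 2004.

[4] G. N. Nair and R. J. Evans, "Stabilizability of stochastic linear systems with finite feedback data rates," *SIAM J. Control Optim.*, vol. 43, no. 2, 2004.

[5] J. H. Braslavsky, R. H. Middleton, and J. S. Freudenberg, "Feedback stabilization over signal-to-noise ratio constrained channels," *IEEE Trans. Autom. Control*, vol. 52, no. 8, 2007.

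[6] A. A. Zaidi, T. J. Oechtering, S. Yüksel, and M. Skoglund, "Stabilization of linear systems over Gaussian networks," arXiv:1307.7533, 2013.

[7] V. Kostina and B. Hassibi, "Rate-cost tradeoffs in control," *IEEE Trans. Autom. Control*, vol. 64, no. 11, 2019.

[8] E. U. Atay, V. Chandrasekaran, and V. Kostina, "Rate-cost tradeoffs in nonlinear control," arXiv:2604.20369, 2026.

[9] K. Okano and H. Ishii, "Minimum data rate for stabilization of linear systems with parametric uncertainties," arXiv:1405.5932, 2014.

[10] B. Han, V. Kostina, and B. Hassibi, "Quantized online LQR," arXiv:2604.11930, 2026.

[11] R. Fox and N. Tishby, "Minimum-information LQG control, Part II: Retentive controllers," arXiv:1606.01947, 2016.

[12] A. Marsden, V. Sharan, A. Sidford, and G. Valiant, "Efficient convex optimization requires superlinear memory," in *Proc. Conf. Learning Theory*, 2022.

[13] T. A. Driscoll, K.-C. Toh, and L. N. Trefethen, "From potential theory to matrix iterations in six steps," *SIAM Rev.*, vol. 40, no. 3, 1998.

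[14] B. Beckermann and A. B. J. Kuijlaars, "Superlinear convergence of conjugate gradients," *SIAM J. Numer. Anal.*, vol. 39, no. 1, 2001.

[15] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan, "Query lower bounds for log-concave sampling," arXiv:2304.02599, 2023.

[16] P. P. Khargonekar, K. Poolla, and A. Tannenbaum, "Robust control of linear time-invariant plants using periodic compensation," *IEEE Trans. Autom. Control*, vol. 30, no. 11, 1985.

[17] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inf. Theory*, vol. 19, no. 4, 1973.

[18] L. G. Brown, "Lidskii's theorem in the type II case," in *Geometric Methods in Operator Algebras (Kyoto, 1983)*. Longman, 1986.

[19] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge Univ. Press, 1995.

[20] U. Haagerup and H. Schultz, "Invariant subspaces for operators in a general II₁-factor," *Publ. Math. Inst. Hautes Études Sci.*, vol. 109, 2009.

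[21] K. Fan, "Minimax theorems," *Proc. Nat. Acad. Sci. USA*, vol. 39, no. 1, 1953.
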